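# RESOLVENT EQUATIONS, SUBDIFFERENTIALS AND EXACT OPTIMAL RATES FOR STRONGLY MONOTONE VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we study the variational inclusion $f\in Tu+Mu$ in a real Hilbert space, where $T$ is single-valued, strongly monotone and Lipschitz continuous, and the maximal monotone mapping $M$ is known only through its resolvent with a given parameter. We prove that relaxation makes the resolvent equation iteration converge for all such $T$ and all $f$ if and only if $M$ is a subdifferential. In infinite dimensions, we determine exactly the best worst-case linear rate, per resolvent evaluation, of deterministic methods, both for maximal monotone mappings and for subdifferentials. The first rate is attained by the Peaceman–Rachford method and the second by a new algorithm with one step of memory. The corresponding numbers of evaluations can differ quadratically.

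2020 Mathematics Subject Classification: 47J22, 49J40, 47H05, 90C60.

Key words and phrases: variational inclusion, resolvent equation, subdifferential, Peaceman–Rachford splitting, optimal rate.

## 1. Introduction

A variational inclusion arises from a mixed variational inequality when the subdifferential of a convex function is replaced by an arbitrary maximal monotone mapping $M$. Both problems can be written as equations for the resolvent $(I+\rho M)^{-1}$, and they are usually solved by the same algorithms. It is natural to ask whether the more general problem is really harder, and what the most efficient algorithm is for each. These questions matter most when the parameter $\rho$ cannot be tuned, as happens when the resolvent is a trained denoiser [15]. Access to a resolvent of fixed scale is also considered in [19].

Resolvent equations extend the normal maps of Robinson [16]. Noor [13] and Liu-Ume-Kang [8] used them to construct algorithms for variational inclusions. The authors of [8] stress that $M$ need not be a subdifferential, and their algorithms contain a relaxation parameter. Their convergence conditions, however, restrict $\rho$ in a way that does not depend on that parameter. Lions-Mercier [7] proved linear convergence of splitting methods, and Giselsson [4] and Ryu-Taylor-Bergeling-Giselsson [17] found tight rates within the Douglas–Rachford family. Rates that are optimal among all deterministic methods were obtained by Park-Ryu [14] for contractions, and by Van Scoy-Freeman-Lynch [20] and Drori-Taylor [2] for smooth strongly convex minimization. In our setting, these last results concern the case in which $T$ is a multiple of the identity.

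Motivated by [8], we answer both questions for the inclusion $f\in Tu+Mu$, where $T$ is single-valued, $\alpha$-strongly monotone and $L$-Lipschitz continuous. We first show that relaxation removes the restriction on $\rho$ precisely when $M$ is a subdifferential. We then find the optimal worst-case rates of deterministic methods in infinite dimensions, counting evaluations of the resolvent. Put $\kappa=L/\alpha$ and $r=\min\{\rho L,(\rho L)^{-1}\}$. The optimal rate $c$ for maximal monotone mappings and the optimal rate $q$ for subdifferentials are given by

$$c^2=1-\frac{4}{2+\kappa(r+r^{-1})},\tag{1.1}$$

$$q^2=\begin{cases}\dfrac{\kappa-1}{\kappa+1},& r\ge \dfrac{2}{\kappa+1},\\[2ex] 1+\dfrac r\kappa-\sqrt{\dfrac{4r}{\kappa}-r^2\Big(1-\dfrac1{\kappa^2}\Big)},& r<\dfrac2{\kappa+1}.\end{cases}\tag{1.2}$$

For $\kappa\ge2$, each further digit of accuracy therefore costs on the order of $\kappa/r$ evaluations for an inclusion, and $\kappa+\sqrt{\kappa/r}$ for an inequality. We also find the optimal rates for each individual $T$ in a large class of linear operators, which includes the strongly monotone convolution operators. Randomized methods and multivalued $T$ are not treated.

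## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space. We write $\mathcal M$ for the class of maximal monotone mappings $M:H\to2^H$, and $\mathcal S\subset\mathcal M$ for the class of subdifferentials of proper convex lower semicontinuous functions. For $\rho>0$, put
$$J_\rho=(I+\rho M)^{-1},\qquad R_\rho=I-J_\rho .$$
Throughout, $T:H\to H$ satisfies, for some $0<\alpha\le L$,
$$\langle Tu-Tv,u-v\rangle\ge\alpha\|u-v\|^2,\qquad \|Tu-Tv\|\le L\|u-v\|\quad\text{for all }u,v\in H.\tag{2.1}$$
Given $f\in H$ and $M\in\mathcal M$, we seek $u\in H$ such that
$$f\in Tu+Mu.\tag{2.2}$$

The following problems are of this form.

(a) If $M=\partial\varphi$, then (2.2) is the mixed variational inequality
$$\langle Tu-f,v-u\rangle\ge\varphi(u)-\varphi(v)\quad\text{for all }v\in H.$$
An indicator function $\varphi$ gives the classical variational inequality.

(b) The general variational inclusion $f\in N(Au,Bu,Cu)+M(gu)$ of [8], with $A,B,C$ single-valued and $g$ bijective, is (2.2) for the unknown $gu$. Here $T=N(A\cdot,B\cdot,C\cdot)\circ g^{-1}$, and (2.1) is a condition on this composite mapping.

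Problem (2.2) has a unique solution $u^*$. Put $p^*=f-Tu^*\in Mu^*$. Then $w^*=u^*+\rho p^*$ is the unique solution of the resolvent equation
$$TJ_\rho w+\rho^{-1}R_\rho w=f.\tag{2.3}$$

We use the following known facts.

- A mapping $J:H\to H$ is the resolvent $J_\rho$ of some $M\in\mathcal M$ if and only if $2J-I$ is nonexpansive. Equivalently, $\langle Jw-Jw',w-w'\rangle\ge\|Jw-Jw'\|^2$ for all $w,w'$ (see [1]).
- We have $\partial\psi^*=(\partial\psi)^{-1}$ and $(I+\rho\,\partial\psi^*)^{-1}w=w-\rho(I+\rho^{-1}\partial\psi)^{-1}(w/\rho)$ (see [1]).
- A nonexpansive mapping of $H$ which is the gradient of a convex function is the resolvent of a member of $\mathcal S$ (Moreau [10]).
- If a compact interval is the union of countably many pairwise disjoint closed sets, then only one of them is nonempty (Sierpiński [18]).

DEFINITION 2.1. For $\gamma,\rho>0$, put
$$c(\gamma)=\sup_{u\ne v}\frac{\|u-v-\gamma(Tu-Tv)\|}{\|u-v+\gamma(Tu-Tv)\|},\qquad \theta(\gamma)=1-\min\Big\{\frac\gamma\rho,\frac\rho\gamma\Big\},$$
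$$q(\rho)=\min_{\gamma>0}\max\big\{c(\gamma),\sqrt{\theta(\gamma)}\big\},\qquad c_*=\min_{\gamma>0}c(\gamma).$$

Expanding the squares and using (2.1), we get
$$c(\gamma)^2\le1-\frac{4\gamma\alpha}{1+2\gamma\alpha+\gamma^2L^2}<1.\tag{2.4}$$
Both minima exist, since $c$ is lower semicontinuous and tends to $1$ as $\gamma\to0$ and as $\gamma\to\infty$.

DEFINITION 2.2. A linear mapping $T$ satisfying (2.1) is said to be *diffuse* if, whenever $\gamma>0$ and $\mu<c(\gamma)$, there is a weakly null sequence of unit vectors $x_i$ with
$$\liminf_{i\to\infty}\frac{\|x_i-\gamma Tx_i\|}{\|x_i+\gamma Tx_i\|}>\mu .$$

If $T$ commutes with linear isometries $U_i$ that tend to zero in the weak operator topology, then $T$ is diffuse: take $x_i=U_ix$ for a suitable unit vector $x$. This applies to strongly monotone bounded convolution operators on $L^2(\mathbb R^d;\mathbb R^k)$, and to infinite direct sums of copies of one strongly monotone bounded operator.

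DEFINITION 2.3. An *$n$-step method* is a deterministic rule which knows $T$, $f$ and an initial guess $\bar u$. It chooses $n$ points one after another, is told the value of $J_\rho$ at each of them, and then returns a point $\hat u$. For $\mathcal C\subset\mathcal M$, let $e_n(\mathcal C,\rho)$ be the infimum of the numbers $e$ for which some $n$-step method guarantees
$$\|\hat u-u^*\|\le e\|\bar u-u^*\|\quad\text{for all }M\in\mathcal C\text{ and }f,\bar u\in H.$$
We define $e_n(\mathcal C)$ in the same way, but allow the method to choose a new parameter $\rho$ at every evaluation.

Computations with $T$ are unrestricted, and the chosen points need not lie in the span of earlier answers.

## 3. Iterative algorithms

For a sequence $\{w_n\}$ in $H$, we always write
$$u_n=J_\rho w_n,\qquad p_n=\rho^{-1}R_\rho w_n\in Mu_n .$$
Given $\gamma>0$, put $a=\max\{1,\gamma/\rho\}$, $b=\max\{1,\rho/\gamma\}$, $\theta=\theta(\gamma)$ and
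$$\tilde u_{n+1}=u_n+a(u_{n+1}-u_n),\qquad \tilde p_{n+1}=p_n+b(p_{n+1}-p_n).$$
The next lemma shows that, for a subdifferential, one evaluation of $J_\rho$ can do the work of one evaluation of $J_\gamma$.

LEMMA 3.1. *For every sequence $\{w_n\}$,*
$$\tilde u_{n+1}+\gamma\tilde p_{n+1}=u_n+\gamma p_n+a(w_{n+1}-w_n).\tag{3.1}$$
*If $M\in\mathcal S$ or $\gamma=\rho$, then there are numbers $D_n$ with $0\le D_n\le a^2\|w_n-w^*\|^2$ such that*
$$4\gamma\langle\tilde u_{n+1}-u^*,\tilde p_{n+1}-p^*\rangle\ge D_{n+1}-\theta D_n.\tag{3.2}$$

*Proof.* Since $\gamma b=\rho a$ and $w_n=u_n+\rho p_n$, (3.1) holds. If $\gamma=\rho$, take $D_n=0$ and use the monotonicity of $M$.

Let $M=\partial\varphi$ and $\gamma>\rho$, so that $b=1$. Put
$$d_n=\varphi(u_n)-\varphi(u^*)-\langle p^*,u_n-u^*\rangle\ge0.$$
The subgradient inequality gives
$$\langle u_n-u^*,p_n-p^*\rangle\ge d_n,\qquad \langle u_{n+1}-u_n,p_{n+1}-p^*\rangle\ge d_{n+1}-d_n.$$
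Since $\tilde u_{n+1}-u^*=(u_{n+1}-u^*)+(a-1)(u_{n+1}-u_n)$, we obtain
$$\langle\tilde u_{n+1}-u^*,\tilde p_{n+1}-p^*\rangle\ge ab\,d_{n+1}-(ab-1)d_n=ab(d_{n+1}-\theta d_n).$$
If $\gamma<\rho$, the same inequality follows on interchanging $u$ with $p$, $a$ with $b$, and $\varphi$ with $\varphi^*$. In both cases
$$d_n\le\langle u_n-u^*,p_n-p^*\rangle\le(4\rho)^{-1}\|w_n-w^*\|^2,$$
so $D_n=4\gamma ab\,d_n$ has the required properties. This completes the proof. □

REMARK 3.1. Inequality (3.2) is of the weighted Zames–Falb type used by Lessard-Recht-Packard [6]. For $\gamma>\rho$, the extrapolated point $\tilde u_{n+1}$ is familiar from the accelerated proximal point method of Güler [5]. Here these ideas serve to change the resolvent parameter inside a splitting method.

We consider three algorithms. Each evaluates $J_\rho$ once per step.

ALGORITHM 3.1. Given $w_0\in H$ and numbers $\lambda_n>0$, compute
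$$w_{n+1}=(1-\lambda_n)w_n+\lambda_n(u_n+\rho f-\rho Tu_n).\tag{3.3}$$

ALGORITHM 3.2. Given $\gamma>0$ and $x_0\in H$, put $z_0=x_0+\gamma(f-Tx_0)$ and $w_0=x_0+\rho(f-Tx_0)$. For $n\ge0$, compute $w_{n+1}$, $s_{n+1}$, $x_{n+1}$ and $z_{n+1}$ from
$$w_{n+1}=w_n+a^{-1}(z_n-u_n-\gamma p_n),\qquad s_{n+1}=2\tilde u_{n+1}-z_n,\tag{3.4}$$
$$x_{n+1}+\gamma(Tx_{n+1}-f)=s_{n+1},\tag{3.5}$$
$$z_{n+1}=2x_{n+1}-s_{n+1}.\tag{3.6}$$

ALGORITHM 3.3. Proceed as in Algorithm 3.2, but put $x_{-1}=x_0$ and replace (3.5) by the explicit step
$$x_{n+1}+\gamma(2Tx_n-Tx_{n-1}-f)+4\gamma L(x_{n+1}-x_n)=s_{n+1}.\tag{3.7}$$

REMARK 3.2. In case (b) of Section 2, Algorithms 3.1 and 3.2 of [8] are (3.3) with $\lambda_n=\lambda$ and $\lambda_n=\lambda/\rho$, respectively. For $\gamma=\rho$, our Algorithm 3.2 is the Peaceman–Rachford method [7]. The term $2Tx_n-Tx_{n-1}$ in (3.7), and the way we estimate it, come from Malitsky-Tam [9].

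## 4. Convergence theorems

We first decide for which $M$ relaxation alone suffices to solve (2.3).

THEOREM 4.1. *Let $M\in\mathcal M$ and $\rho>0$. The following conditions on Algorithm 3.1 are equivalent:*

(i) *$M\in\mathcal S$;*

(ii) *for every $T$ satisfying (2.1), all $f,w_0\in H$, and every constant $\lambda_n=\lambda\in(0,1]$ with $\lambda\rho<2\alpha/L^2$, the sequences $\{u_n\}$ and $\{w_n\}$ converge linearly to $u^*$ and $w^*$;*

(iii) *for every bounded linear strongly monotone $T$ and every $f\in H$, there are positive numbers $\lambda_n$ such that $u_n\to u^*$ weakly for all $w_0$ in some neighborhood of $w^*$.*

*Proof.* Suppose that (i) holds. Put $\gamma=\lambda\rho$, so that $a=1$ and $\theta=1-\lambda$. By (3.1) and (3.3),
$$u_{n+1}-u^*+\gamma(\tilde p_{n+1}-p^*)=u_n-u^*-\gamma(Tu_n-Tu^*).$$
Taking squared norms and using (3.2), we get
$$\|u_{n+1}-u^*\|^2+\tfrac12D_{n+1}\le(1-2\gamma\alpha+\gamma^2L^2)\|u_n-u^*\|^2+\tfrac12(1-\lambda)D_n .$$
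Hence $u_n\to u^*$ linearly. Since
$$\|w_{n+1}-w^*\|\le(1-\lambda)\|w_n-w^*\|+\lambda(1+\rho L)\|u_n-u^*\|,$$
(ii) follows. Clearly (ii) implies (iii).

Now suppose that $M\notin\mathcal S$. We show in three steps that (iii) fails.

*Step 1.* If the line integral of $J_\rho$ around every triangle vanished, then $J_\rho$ would be the gradient of $\Phi(w)=\int_0^1\langle J_\rho(tw),w\rangle\,dt$. This function would be convex because $J_\rho$ is monotone, and Moreau's theorem would give $M\in\mathcal S$. So the integral around some triangle is nonzero.

Let $E$ be the two-dimensional subspace parallel to this triangle, and $P$ the orthogonal projection onto $E$. By Rademacher's theorem and Green's formula for Lipschitz fields, the plane of the triangle contains a point $w^*$ such that
$$j(x)=P\big(J_\rho(w^*+x)-J_\rho w^*\big),\qquad x\in E,$$
has a nonsymmetric derivative $\Lambda$ at $0$. The mapping $j$ is monotone, and $\langle\Lambda x,x\rangle\ge\|\Lambda x\|^2$. In an orthonormal basis of $E$,
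$$\det\Lambda=\det\tfrac12(\Lambda+\Lambda^*)+\tfrac14(\Lambda_{12}-\Lambda_{21})^2>0 .$$
Thus $\langle\Lambda x,x\rangle>0$ for $x\neq0$. Since $s\mapsto\langle j(sx),x\rangle$ is nondecreasing, there is $\beta>0$ such that
$$\|j(x)\|\ge\beta\min\{\|x\|,1\}\quad\text{for all }x\in E.\tag{4.1}$$

*Step 2.* Let $S$ be the rotation of $E$ through $\pm\pi/2$, with the sign chosen so that $\operatorname{tr}(S\Lambda)>0$. As $\det(S\Lambda)>0$, both eigenvalues of $S\Lambda$ have positive real part. Choose $t>0$ so large that the same is true of $tS\Lambda-I$. Put
$$T=\rho^{-1}(I-tSP),\qquad f=TJ_\rho w^*+\rho^{-1}R_\rho w^*.$$
Since $SP$ is skew, $T$ is strongly monotone. Moreover, $w^*$ solves (2.3), and $u^*=J_\rho w^*$.

Let $\{\lambda_n\}$ be any positive sequence. If $w_0=w^*+x_0$ with $x_0\in E$, then (3.3) gives $w_n=w^*+x_n$, where $x_n\in E$ and
$$x_{n+1}=\Psi_n(x_n),\qquad \Psi_n(x)=x+\lambda_n\big(tSj(x)-x\big).\tag{4.2}$$
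By Lyapunov's theorem, $tS\Lambda-I$ is positive definite with respect to some inner product $(\cdot,\cdot)$ on $E$, with norm $|\cdot|$. Hence there is $\delta>0$ such that $(tSj(x)-x,x)\ge0$ for $|x|\le\delta$. Consequently,
$$|\Psi_n(x)|\ge|x|\quad\text{for all }n\text{ and all }|x|\le\delta.\tag{4.3}$$
If $u_n\to u^*$ weakly, then $j(x_n)\to0$, and so $x_n\to0$ by (4.1). In view of (4.3), this forces $x_n=0$ for some $n$.

*Step 3.* Let $\Sigma\subset E$ be a nondegenerate closed segment with one end at $0$. By (4.3), the set $Z_n=\Psi_n^{-1}(0)\setminus\{0\}$ is closed. Hence $\Sigma_n=\{x_0\in\Sigma:x_n\in Z_n\}$ is closed. It consists of the points whose orbit first reaches $0$ at time $n+1$. Thus $\{0\},\Sigma_0,\Sigma_1,\dots$ are pairwise disjoint, and by Sierpiński's theorem they do not cover $\Sigma$.

Some orbit starting in $\Sigma$ therefore never reaches $0$, and for this orbit $u_n$ does not converge weakly to $u^*$. As $\Sigma$ can be arbitrarily short, (iii) fails. This completes the proof. □

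REMARK 4.1. The implication from (i) to (ii) is a Bregman distance argument of the kind used for dual averaging [12] and discounted mirror descent [3]. The main content of Theorem 4.1 is the converse. The same $T$ and $f$ also defeat Algorithm 3.3 of [8] with $g=I$, because for its iterates $u_n$ the vectors $tSP(u_n-u^*)$ satisfy (4.2).

THEOREM 4.2. *Let $T$ satisfy (2.1), and suppose that $M\in\mathcal S$ or $\gamma=\rho$. Then Algorithm 3.2 satisfies*
$$\|x_n-u^*\|\le K\max\{c(\gamma),\sqrt\theta\}^{\,n}\|x_0-u^*\|,$$
*where $K^2=(1+\gamma L)^2+a^2(1+\rho L)^2$.*

*Proof.* Put $z^*=u^*+\gamma p^*$ and $s^*=u^*-\gamma p^*$. By (3.1) and (3.4),
$$z_n=\tilde u_{n+1}+\gamma\tilde p_{n+1},\qquad s_{n+1}=\tilde u_{n+1}-\gamma\tilde p_{n+1}.$$
Hence (3.2) says that
$$\|s_{n+1}-s^*\|^2+D_{n+1}\le\|z_n-z^*\|^2+\theta D_n.\tag{4.4}$$
Put $s_0=2x_0-z_0$. By (3.5) and (3.6), for all $n\ge0$,
$$s_n-s^*=x_n-u^*+\gamma(Tx_n-Tu^*),\qquad z_n-z^*=x_n-u^*-\gamma(Tx_n-Tu^*).$$
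Therefore $\|z_n-z^*\|\le c(\gamma)\|s_n-s^*\|$ and $\|x_n-u^*\|\le\|s_n-s^*\|$. It follows that $V_n=\|s_n-s^*\|^2+D_n$ satisfies
$$V_{n+1}\le\max\{c(\gamma)^2,\theta\}V_n.$$
Finally, $V_0\le K^2\|x_0-u^*\|^2$ by Lemma 3.1. This completes the proof. □

THEOREM 4.3. *Under the hypotheses of Theorem 4.2, put $\nu=\gamma\alpha/(30(1+\gamma^2L^2))$. Then Algorithm 3.3 satisfies*
$$\|x_n-u^*\|^2\le K'\max\{(1+\nu)^{-1},\theta\}^n\|x_0-u^*\|^2,$$
*where $K'$ depends only on $\gamma L$ and $\rho L$.*

*Proof.* Inequality (4.4) still holds. Put $v_n=x_n-u^*$, $\delta_n=x_n-x_{n-1}$ and $\Delta_n=Tx_n-Tx_{n-1}$. By (3.6) and (3.7),
$$s_{n+1}-s^*=v_{n+1}+\gamma\eta,\qquad z_{n+1}-z^*=v_{n+1}-\gamma\eta,$$
where
$$\eta=Tx_{n+1}-Tu^*-\Delta_{n+1}+\Delta_n+4L\delta_{n+1}.$$
Set
$$Y_n=2L\|v_n\|^2-\langle\Delta_n,v_n\rangle+L\|\delta_n\|^2,\qquad \Theta=\|v_{n+1}\|^2+\|\delta_{n+1}\|^2+\|\delta_n\|^2.$$
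We have
$$2\langle\delta_{n+1},v_{n+1}\rangle=\|v_{n+1}\|^2-\|v_n\|^2+\|\delta_{n+1}\|^2,$$
$$\langle\Delta_n,v_{n+1}\rangle\ge\langle\Delta_n,v_n\rangle-\tfrac L2\big(\|\delta_n\|^2+\|\delta_{n+1}\|^2\big).$$
Together with (2.1), these give
$$\langle\eta,v_{n+1}\rangle\ge Y_{n+1}-Y_n+\tfrac\alpha2\Theta .$$
Put $W_n=\|z_n-z^*\|^2+4\gamma Y_n$. Since $\|z_{n+1}-z^*\|^2=\|s_{n+1}-s^*\|^2-4\gamma\langle\eta,v_{n+1}\rangle$, (4.4) yields
$$W_{n+1}+2\gamma\alpha\Theta+D_{n+1}\le W_n+\theta D_n.$$
Now $\|\eta\|^2\le27L^2\Theta$ and $Y_{n+1}\le\frac52L\Theta$, so
$$W_{n+1}\le(2+54\gamma^2L^2+10\gamma L)\Theta\le60(1+\gamma^2L^2)\Theta.$$
Thus $2\gamma\alpha\Theta\ge\nu W_{n+1}$. Hence $V_n=(1+\nu)W_n+D_n$ satisfies
$$V_{n+1}\le\max\{(1+\nu)^{-1},\theta\}V_n.$$
Finally, $Y_n\ge L\|v_n\|^2$ gives $V_n\ge4\gamma L\|v_n\|^2$, and $V_0\le(2K^2+16\gamma L)\|v_0\|^2$. This completes the proof. □

## 5. Optimality theorems

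We now show that the rate in Theorem 4.2 cannot be improved. Fix $\mu\in(0,1)$. For a triple $\omega=(\xi,\sigma,\tau)$ of positive numbers, put
$$h_\omega(\gamma)=(1-\mu^2)(\xi\gamma^{-1}+\tau\gamma)-2(1+\mu^2)\sigma .$$
For $x,y\in H$, write $\omega(x,y)=(\|x\|^2,\langle x,y\rangle,\|y\|^2)$. Then
$$\gamma\,h_{\omega(x,y)}(\gamma)=\|x-\gamma y\|^2-\mu^2\|x+\gamma y\|^2.\tag{5.1}$$
An *$\varepsilon$-chain* for $\omega$ is a sequence of pairs $(x_j,y_j)$, $j\ge0$, such that the subspaces $E_j=\operatorname{span}\{x_j,y_j\}$ are mutually orthogonal and every $\omega(x_j,y_j)$ lies within $\varepsilon$ of $\omega$.

LEMMA 5.1. *Suppose that one of the following conditions holds:*

(a) *$h_\omega(\rho)>0$;*

(b) *$h_\omega>0$ on $[(1-\mu^2)\rho,\ \rho/(1-\mu^2)]$;*

(c) *$h_\omega>0$ on $(0,\infty)$.*

*Then, for some $\varepsilon>0$, one can assign to every $\varepsilon$-chain a mapping $M\in\mathcal M$ such that*

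(P1) *$-\sum_j\mu^jy_j\in M\big(\sum_j\mu^jx_j\big)$;*

(P2) *if $w\perp E_j$ for all $j\ge n$, then $J_\rho w$ is determined by $w$, $\rho$ and the pairs $(x_j,y_j)$ with $j\le n$.*

*In cases (b) and (c), $M\in\mathcal S$. In case (c), the same $M$ satisfies (P2) for all $\rho>0$.*

*Proof.* (a) By (5.1), for small $\varepsilon$ we have $\mu\|x_{j+1}+\rho y_{j+1}\|<\|x_j-\rho y_j\|$ for all $j$. By orthogonality, the affine mapping
$$Qw=x_0+\rho y_0+\mu\sum_{j\ge0}\frac{\langle w,x_j-\rho y_j\rangle}{\|x_j-\rho y_j\|^2}\,(x_{j+1}+\rho y_{j+1})$$
is nonexpansive. Define $M$ by $J_\rho=\frac12(I+Q)$. Then (P2) is clear. Since $Q$ maps $\sum\mu^j(x_j-\rho y_j)$ to $\sum\mu^j(x_j+\rho y_j)$, (P1) holds.

(b) Put $\gamma_0=\sqrt{\xi/\tau}$, and assume first that $\gamma_0\ge\rho$. Let
$$\gamma=\min\{\gamma_0,\rho/(1-\mu^2)\},\qquad v_j^\pm=\tfrac12(\gamma^{-1}x_j\pm y_j).$$
We claim that, for small $\varepsilon$,
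$$\langle v_j^-,x_j\rangle-\mu^2\langle v_{j+1}^+,x_{j+1}\rangle\ge\rho t\langle v_j^-,v_j^+\rangle\quad\text{for all }j\ge0,\ t\in[0,1].\tag{5.2}$$
When $\varepsilon=0$, the left side equals $\frac12[(1-\mu^2)\xi\gamma^{-1}-(1+\mu^2)\sigma]$. Also $\langle v_j^-,v_j^+\rangle=\frac14(\xi\gamma^{-2}-\tau)$ is nonnegative, and it vanishes unless $\rho=(1-\mu^2)\gamma$. So the right side is at most $\frac14(1-\mu^2)(\xi\gamma^{-1}-\tau\gamma)$. The left side therefore exceeds the right side by at least $\frac14h_\omega(\gamma)>0$, and the claim follows by continuity.

Define affine functions
$$\ell_j(u)=\mu^{j-1}\langle v_{j-1}^-,u-\mu^{j-1}x_{j-1}\rangle-\mu^j\langle v_j^+,u-\mu^jx_j\rangle,$$
where the first term is omitted for $j=0$. Put
$$\varphi=\sum_{j=0}^\infty\max\{\ell_j,0\},\qquad\varphi_n=\sum_{j=0}^n\max\{\ell_j,0\},\qquad M=\partial\varphi .$$
Every $\ell_j$ vanishes at $\sum\mu^ix_i$, and $\sum\|\nabla\ell_j\|<\infty$. Hence $\varphi$ is convex and Lipschitz continuous. Moreover, $\varphi\ge\sum\ell_j$ with equality at $\sum\mu^ix_i$, and
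$$\sum_j\nabla\ell_j=\sum_j\mu^j(v_j^--v_j^+)=-\sum_j\mu^jy_j.$$
This proves (P1).

Let $w\perp E_j$ for all $j\ge n$, and let $u$ minimize $\rho\varphi_n+\frac12\|\cdot-w\|^2$. The point $u$ depends only on the data listed in (P2), and
$$u=w-\rho\sum_{j\le n}t_j\nabla\ell_j\quad\text{for some }t_j\in[0,1].$$
Put $t_j=0$ for $j>n$. For every $j\ge n$, the projection of $u$ onto $E_j$ is then $\rho t_j\mu^jv_j^+$. By (5.2), for $j\ge n$,
$$\ell_{j+1}(u)=\mu^{2j}\big[\rho t_j\langle v_j^-,v_j^+\rangle-\langle v_j^-,x_j\rangle+\mu^2\langle v_{j+1}^+,x_{j+1}\rangle\big]\le0 .$$
Thus $\varphi(u)=\varphi_n(u)$. Since $\varphi\ge\varphi_n$, the point $u$ also minimizes $\rho\varphi+\frac12\|\cdot-w\|^2$. That is, $u=J_\rho w$, and (P2) holds.

If $\gamma_0<\rho$, apply this construction to the chain $(-y_j,-x_j)$, the triple $\omega'=(\tau,\sigma,\xi)$ and the parameter $\rho^{-1}$. This is permitted because $h_{\omega'}(\gamma)=h_\omega(\gamma^{-1})$ and $\gamma_0^{-1}>\rho^{-1}$. We obtain a convex function $\psi$ with $\sum\mu^jx_j\in\partial\psi(-\sum\mu^jy_j)$. By the duality formulas of Section 2, $M=\partial\psi^*$ satisfies (P1) and (P2).

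(c) For $\varepsilon=0$ and $\gamma=\gamma_0$, the left side of (5.2) equals $\frac14h_\omega(\gamma_0)>0$. Choose $\gamma$ slightly larger than $\gamma_0$. Then the left side is still positive, while $\langle v_j^-,v_j^+\rangle<0$. Both inequalities persist for small $\varepsilon$. So (5.2) holds for every $\rho>0$, and the function $\varphi$ constructed in (b) has the required properties. This completes the proof. □

THEOREM 5.1. *Let $T$ be a diffuse linear mapping satisfying (2.1), and let $\rho>0$. There is a constant $K$, depending only on $T$ and $\rho$, such that for all $n\ge1$,*
$$c(\rho)^n\le e_n(\mathcal M,\rho)\le Kc(\rho)^{n-1},\tag{5.3}$$
$$q(\rho)^n\le e_n(\mathcal S,\rho)\le Kq(\rho)^{n-1},\tag{5.4}$$
$$c_*^n\le e_n(\mathcal S)\le e_n(\mathcal M)\le Kc_*^{n-1},\tag{5.5}$$
*where $0^0=1$. The upper bounds are achieved by Algorithm 3.2, and they hold for every $T$ satisfying (2.1).*

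*Proof.* Started at $x_0=\bar u$, Algorithm 3.2 computes $x_{n-1}$ with $n$ evaluations of the resolvent. The upper bounds therefore follow from Theorem 4.2. For (5.3), take $\gamma=\rho$. For (5.4), take a minimizer $\gamma$ in the definition of $q(\rho)$. For (5.5), take both parameters equal to a minimizer of $c$.

For the lower bounds, let $\mu>0$ be smaller than the rate in question; if that rate is zero, there is nothing to prove. According to the case, put
$$\mathcal I=\{\rho\},\qquad \mathcal I=[(1-\mu^2)\rho,\ \rho/(1-\mu^2)],\qquad\text{or}\qquad \mathcal I=[L^{-1},\alpha^{-1}].$$
Then $c(\gamma)>\mu$ for all $\gamma\in\mathcal I$. In the second case this holds because $\theta(\gamma)\le\mu^2<q(\rho)^2$ on $\mathcal I$.

*Choice of $\omega$.* Let $\Gamma$ be the set of limits of $\omega(x_i,Tx_i)$ along weakly null sequences of unit vectors. Its elements satisfy $\xi=1$, $\sigma\ge\alpha$ and $\alpha^2\le\tau\le L^2$.

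The set $\Gamma$ is convex. Indeed, given two such sequences $\{x_i\}$ and $\{x_i'\}$, pass to a subsequence of the second so that the inner products of $x_i,Tx_i$ with $x_i',Tx_i'$ tend to zero. After normalization, $\sqrt t\,x_i+\sqrt{1-t}\,x_i'$ yields the corresponding convex combination of the two limits.

Since $T$ is diffuse, (5.1) shows that for each $\gamma\in\mathcal I$ there is $\omega\in\Gamma$ with $h_\omega(\gamma)>0$. By compactness of $\mathcal I$, finitely many such triples suffice. As $h_\omega(\gamma)$ is linear in $\omega$ and convex in $\gamma$, the minimax theorem gives one convex combination $\omega\in\Gamma$ with $h_\omega>0$ on all of $\mathcal I$. In the third case, $h_\omega$ attains its minimum over $(0,\infty)$ at $\tau^{-1/2}\in\mathcal I$, so it is positive everywhere. Thus condition (a), (b) or (c) of Lemma 5.1 holds, respectively. Let $\varepsilon$ be as in that lemma.

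*Choice of the chain.* For every finite set $F\subset H$ there is a unit vector $x$ such that $x\perp F$, $Tx\perp F$, and $\omega(x,Tx)$ is within $\varepsilon$ of $\omega$. Indeed, the orthogonality conditions define a closed subspace of finite codimension. Projecting a weakly null sequence onto this subspace changes it by a sequence that tends to zero in norm.

Run any $n$-step method with $f=\bar u=0$. Denote its chosen points by $w_0,\dots,w_{n-1}$ and its output by $w_n=\hat u$. When $w_j$ is announced, choose $x_j$ as above and put $y_j=Tx_j$, so that $E_j$ is orthogonal to $w_0,\dots,w_j$ and to $E_0,\dots,E_{j-1}$. If $j<n$, answer with the value of the resolvent prescribed by (P2). It involves only pairs that have already been chosen. Finally, complete the chain with pairs orthogonal to $w_0,\dots,w_n$.

The mapping $M$ assigned to this chain is consistent with all the answers. By (P1), the solution of (2.2) is $u^*=\sum\mu^jx_j$. Since $\hat u\perp x_j$ for $j\ge n$,
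$$\|\hat u-u^*\|^2\ge\sum_{j\ge n}\mu^{2j}=\mu^{2n}\|\bar u-u^*\|^2 .$$
Letting $\mu$ increase to the rate in question completes the proof. □

THEOREM 5.2. *Let $H$ be infinite-dimensional, $0<\alpha\le L$ and $\rho>0$, and let $c$ and $q$ be given by (1.1) and (1.2). Replace each $e_n$ by its supremum over all $T$ satisfying (2.1). Then (5.3), (5.4) and (5.5) hold with the respective rates*
$$c,\qquad q,\qquad\sqrt{\frac{\kappa-1}{\kappa+1}},$$
*and with $K$ depending only on $\alpha$, $L$ and $\rho$. Moreover, with $\chi=\max\{\kappa,\sqrt{\kappa/r}\}$,*
$$\frac{\kappa}{4r}\le\frac1{1-c^2}\le\frac\kappa r,\qquad \frac\chi4\le\frac1{1-q^2}\le\chi.\tag{5.6}$$

*Proof.* Write $H$ as an orthogonal sum of planes, and let $S$ rotate each plane through $\pi/2$. For $T=\alpha I+\sqrt{L^2-\alpha^2}\,S$, every unit vector $x$ has $\omega(x,Tx)=(1,\alpha,L^2)$. Hence this $T$ is diffuse and gives equality in (2.4) for all $\gamma$. By Theorems 4.2 and 5.1, it remains to compute its rates.

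Put $t=\gamma L$. Then
$$1-c(\gamma)^2=m(t):=\frac4{2+\kappa(t+t^{-1})}.$$
This gives (1.1) and $c_*^2=(\kappa-1)/(\kappa+1)$.

By the symmetry $t\mapsto t^{-1}$, we may assume that $\rho L=r\le1$. Moving $t$ away from $[r,1]$ increases both $c(\gamma)$ and $\theta(\gamma)$, so
$$1-q(\rho)^2=\max_{r\le t\le1}\min\{m(t),r/t\}.$$
On $[r,1]$, the function $m$ increases and $r/t$ decreases from $1$. If $r\ge m(1)=2/(\kappa+1)$, the maximum is $m(1)$. Otherwise it is the common value $s=m(t)=r/t$ at the crossing point. Eliminating $t$ gives
$$s^2+\frac{2r}\kappa s+r^2-\frac{4r}\kappa=0,$$
whose positive root yields (1.2).

Finally, $\kappa/(4t)\le1/m(t)\le\kappa/t$ for $t\le1$. The minimum of $\max\{\kappa/t,t/r\}$ over $[r,1]$ equals $\chi$, and it is attained at $t=\min\{1,\sqrt{\kappa r}\}$. This gives (5.6) and completes the proof. □

REMARK 5.1. The orders in (5.6) are also attained without solving (3.5). Let $t=\min\{1,\sqrt{\kappa r}\}$, and take $\gamma L=t$ if $\rho L\le1$ and $\gamma L=t^{-1}$ otherwise. Then $\nu^{-1}\le60\chi$ and $(1-\theta)^{-1}\le\chi$ in Theorem 4.3. For general $M$, the choice $\gamma=\rho$ gives $\nu^{-1}\le60\kappa/r$. Thus Algorithm 3.3, which evaluates $T$ and $J_\rho$ once per step, has the optimal order in both classes when $\kappa\ge2$.

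REMARK 5.2. For $\kappa=1$ and $M\in\mathcal S$, the left side of (2.3) is the gradient of a smooth strongly convex function with condition number at most $1/r$. Here (1.2) reduces to $q=1-\sqrt r$, the rate attained in [20] and proved optimal in [2]. For $\kappa=1$, (1.1) corresponds to the optimal linear rate for contractions in [14]. Theorem 5.2 extends these rates to nonlinear and nonsymmetric $T$. The upper bound in (5.3) is known, and Theorem 5.2 strengthens the corresponding tightness result of [4] from one family of splitting methods to all deterministic methods. The adaptive choice of orthogonal directions goes back to Nemirovsky-Yudin [11].

REMARK 5.3. By Theorem 5.2, inclusions and inequalities have the same optimal rate when the resolvent parameter may be chosen freely. For inclusions, the only fixed parameter that attains this rate is $\rho=1/L$. For inequalities, it is attained by every fixed $\rho$ with
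$$\frac2{\kappa+1}\le\rho L\le\frac{\kappa+1}2 .$$
For example, if $\kappa=100$ and $\rho L=50$, then $(1-q^2)^{-1}=50.5$, whereas $(1-c^2)^{-1}=1251$.
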